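\documentclass[acmlarge,nonacm]{acmart}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\live}{\mathcal L}
\newcommand{\safe}{\mathcal S}
\newcommand{\F}{\mathcal F}
\newcommand{\Gf}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Energy Shields That Match a Clairvoyant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fairness shield overrides decisions at runtime, and it should do so as rarely as possible. Existing guarantees on the number of overrides assume a stochastic model of the environment. We show that no model is needed. For every enforceable specification that bounds $d$ running averages over a finite input alphabet, we construct an energy shield that is safe and live on every run. On \emph{every} input sequence and at \emph{every} time, it has paid no more than the best clairvoyant whose fairness slack is smaller by a constant factor. For binary decisions, $n$ inputs and fixed $d$, we prove that the optimal factor is
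\[ n^{2^{d-1}+o(1)}. \]
The upper bound is independent of the horizon, the costs and all numerical parameters of the specification. The lower bound holds for all shields, including randomized ones with unbounded memory. For demographic parity among any number of disjoint groups with stable population shares, the factor is $2$, and this is also optimal.
\end{abstract}
\maketitle

\section{Introduction}
A shield stands between a deployed decision maker and the people it affects, and changes some decisions so that the released sequence is fair. Cano, Henzinger and Kueffner~\cite{energy} introduced \emph{energy shields}, which push harder as the sequence becomes less fair. They obtain short-term (safety) and long-term (liveness) guarantees for one or two groups and a decision maker with fixed bias. If the bias changes, they confine the limit to an interval and have no bound on the cost. They leave multiple groups, properties beyond fairness and dynamic environments to future work.

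In these settings, enforcing fairness is easy if the shield may ignore the decision maker. The difficulty is to intervene little, because the cheapest intervention depends on the future.

\begin{example}\label{ex:lender}
A lender must keep its approval rate near one half among women and among applicants over sixty. Its model is retrained without notice. Overriding the rejection of an older woman raises both rates at once. A clairvoyant who knows that the model is about to reject many young women and older men makes such overrides in advance. A shield that waits until a bound is reached pays twice as much. A shield that acts early may have acted for nothing.
\end{example}

\paragraph{Slack instead of foresight.}
A run has \emph{slack} $w$ if, on every time window, its totals miss the target by at most $w$. We give the shield slack $Cw$ and require it to cost no more than the best run of slack $w$ chosen in hindsight. If $w$ grows sublinearly with time, both meet the same limit target. We ask whether a finite $C$ always suffices, and what it depends on.

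\paragraph{Contributions.}
We answer both questions.
\begin{itemize}
\item We identify a property of energy functions, \emph{robustness}, under which the shield matches the clairvoyant surely and with no additive error (Theorem~\ref{thm:shield}). The same shield is live, and has optimal long-run cost in every stationary ergodic environment (Theorem~\ref{thm:limit}).
\item Our \textbf{main result} determines the optimal factor. For binary decisions, $n$ inputs and $d$ measures, we synthesize a robust energy with $C=O_d(n^{2^{d-1}}\log^{d-1}n)$, whatever the numbers in the specification (Theorem~\ref{thm:upper}). For some specifications, every shield needs $C=\Omega_d(n^{2^{d-1}})$ (Theorem~\ref{thm:lower}).
\item For \textbf{group fairness} the factor is much smaller. For demographic parity among disjoint groups it is exactly $2$ (Theorems~\ref{thm:parity} and~\ref{thm:paritylower}). For quotas it is polynomial in the number of groups if everyone belongs to at most two groups, and exponential if three are allowed (Theorem~\ref{thm:overlap}).
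\end{itemize}
The main text gives the statements and their intuition. Complete proofs are in the appendix.

\section{Related Work}
The fairness shields of Cano et al.~\cite{shields} minimize expected cost over a bounded horizon, for two groups and a given input distribution. Cano, Henzinger and Kueffner~\cite{runtime} enforce one average under arbitrary dynamics, without a cost guarantee. We take the safety and liveness targets, and the idea of steering by an energy, from~\cite{energy}. There the value of the energy is a flipping probability. Here its slope is a price.

The closest cost guarantees come from network control. Neely~\cite{neely} competes on arbitrary inputs with policies that satisfy the constraints within each block of time. For finite alphabets, the tracking algorithm of Andrews and Zhang~\cite{andrews}, extended by Liang and Modiano~\cite{liang}, has regret and backlog proportional to the block length. Liang and Modiano also consider benchmarks with backlog at most $w$, which correspond to ours, and reduce them to blocks. Such a reduction loses order $w$ per block, so its bounds are at best of order $\sqrt{Tw}$ at horizon $T$. We obtain no regret and slack $O(w)$. In online learning, competing with benchmarks constrained only at the horizon is impossible~\cite{mannor}, which motivated windowed benchmarks~\cite{liakopoulos}.

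For stochastic arrivals of finitely many types, Vera and Banerjee~\cite{vera} obtain constant regret by re-solving a linear program and choosing actions that remain optimal under perturbation. Arguments of this kind rest on sensitivity bounds such as those of~\cite{cook}. Their constants depend on the constraint matrix, and are unbounded for fixed $n$ and $d$. We use this classical argument only in Theorem~\ref{thm:overlap}. Our main construction removes the dependence.

We borrow several other ideas. Giving an online algorithm extra resources goes back to Sleator and Tarjan~\cite{sleator}, and our slack is the burstiness of Cruz~\cite{cruz}. Zonotopes serve as invariant sets in B\'ar\'any's balancing games~\cite{barany}. Our synthesis uses Fourier--Motzkin elimination, and doubly exponential growth is familiar from linear quantifier elimination~\cite{weispfenning}. Our lower bounds use Lagrangian duality with random multipliers.

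\section{Setting}
\paragraph{Decision process.}
At time $t\ge1$ the environment presents an input $a_t$ from a set $\Sigma$ of size $n$. The input contains the individual's attributes and the proposed decision. The shield releases a decision $z_t$ from a finite set $B$. This has an \emph{effect} $v_t=v(a_t,z_t)\in[-1,1]^d$ and a \emph{cost} $c_t=c(a_t,z_t)\ge0$. We write $\cost_T=\sum_{t\le T}c_t$. Under \emph{unit costs}, keeping the proposal is free and changing it costs $1$. The functions $v$ and $c$ are known. The inputs are arbitrary and may depend on earlier decisions.

\paragraph{Fairness.}
The fairness measure is $\mu_t=\frac1t\sum_{i\le t}v_i$. A target consists of a burn-in $\tau$, a running target $\safe\subseteq\RR^d$, and a limit target $\live\subseteq[-1,1]^d$ that is a product of closed intervals. \emph{Running fairness} means that $\mu_t\in\safe$ for all $t\ge\tau$. \emph{Limit fairness} means that the distance from $\mu_t$ to $\live$ tends to $0$.

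\begin{example}[Ex.~\ref{ex:lender} cont.]\label{ex:specs}
A \emph{quota} $\rho_j$ for group $j$ has effect $z-\rho_j$ on members, effect $0$ on others, and target $\{0\}$. To balance a vector $u(a)$ of numerical attributes between approved and rejected applicants, take $v(a,z)=(2z-1)u(a)$. Budgets and other mean-payoff requirements are expressed in the same way.
\end{example}

We assume that the specification $(v,c,\live)$ is \emph{enforceable}: for every input, some distribution on $B$ has mean effect in $\live$. Otherwise, repeating a single input defeats every shield. A \emph{mixed run} chooses a distribution on $B$ at each step, and receives its mean effect and mean cost. A \emph{neutral run} is a mixed run whose effects all lie in $\live$.

\begin{definition}
Let $w=(w_t)$ be nondecreasing, with $w_t\ge1$. A run is \emph{$w$-fair} if
\[
\mathrm{dist}_\infty\Big(\sum_{i=s+1}^t v_i,\ (t-s)\live\Big)\le w_t\qquad\text{for all }0\le s<t.
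\]
We write $\OPT_w(a_{1:T})$ for the least cost of a $w$-fair mixed run on $a_1,\dots,a_T$.
\end{definition}

\paragraph{Problem definition.}
A specification \emph{admits the factor $C$} if, for every constant $w\ge1$, some shield produces only $Cw$-fair runs and has expected cost at most $\OPT_w(a_{1:T})+o(T)$, uniformly over input sequences. Our lower bounds refute this weak requirement. Our upper bounds hold for all schedules $w$, surely, and without the $o(T)$ term.

\section{Energy-based Shields}
A \emph{price} $\theta\in\RR^d$ gives the decision $z$ the priced cost $c(a,z)+\ip{\theta}{v(a,z)}$. The family $\F$ of \emph{comparisons} consists of the coordinate functions $\theta\mapsto\theta_j$ and the nonconstant affine functions
\[
\theta\mapsto c(a,z)-c(a,z')+\ip{\theta}{v(a,z)-v(a,z')},
\]
one for each input $a$ and each unordered pair of decisions $z,z'$.

\paragraph{Energy function.}
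Let $\Gf$ be a finite family of affine functions on $\RR^d$, with signs chosen so that $g(0)\le0$. Its \emph{energy} is
\[
\Phi(x)=\min\Big\{-\sum_{g\in\Gf}h_g\,g(0)\ :\ \sum_{g\in\Gf}h_g\nabla g=x,\ \ h\in[0,1]^{\Gf}\Big\},
\]
where $\min\emptyset=\infty$, and its \emph{radius} is $R=\sum_g\|\nabla g\|_\infty$. The energy is convex, polyhedral and nonnegative. It vanishes at $0$, and it is infinite when $\|x\|_\infty>R$. A \emph{price at $x$} is a subgradient of $\Phi$ at $x$.

\begin{definition}
The energy is \emph{robust} if, whenever $\|x-x'\|_\infty\le2$, no comparison is positive at a price at $x$ and negative at a price at $x'$.
\end{definition}

\paragraph{Energy shield.}
The shield stores only the time and an imbalance $S_t\in\RR^d$, with $S_0=0$. Put $L_t=5w_t$. Let $\Theta_t$ be the set of all prices at points $x$ with $\|x-S_{t-1}/L_t\|_\infty\le1$. A pair $(z,p)\in B\times\live$ is \emph{admissible} if it minimizes
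\[
c(a_t,z)+\ip{\theta}{v(a_t,z)-p}
\]
for all $\theta\in\Theta_t$ simultaneously. The shield draws an admissible pair $(z_t,p_t)$ from any distribution, releases $z_t$, and sets $S_t=S_{t-1}+v_t-p_t$.

\begin{example}
In the single-coin setting of~\cite{energy}, we have $v=z$, $\live=\{\mu^*\}$ and unit costs. The family $\{3(\theta-1),\,3\theta,\,-3(\theta+1)\}$ gives a robust energy with slopes $-1,0,1$ on $[-3,0]$, $[0,3]$, $[3,6]$. Let $x=S_{t-1}/L_t$. An approval is kept if $x\le4$ and flipped if $x\ge5$. A rejection is kept if $x\ge-1$ and flipped if $x\le-2$. In between, the flipping probability may follow any smooth ramp.
\end{example}

\section{Short-term: Safety and Cost Guarantees}
\begin{theorem}\label{thm:shield}
Let $\Phi$ be robust with radius $R$, and let $w$ be any schedule. An admissible pair always exists. For every input sequence and every outcome of the shield's random choices, the released run is $10Rw$-fair and
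\[
\cost_T\le\OPT_w(a_{1:T})\qquad\text{for all }T.
\]
\end{theorem}
In particular, running fairness holds surely if $\safe$ contains the $\eta$-neighborhood of $\live$ and $10Rw_t\le\eta t$ for all $t\ge\tau$.

\paragraph{Proof intuition.}
Let $S^*$ be the imbalance of the clairvoyant. The energy of $S-S^*$ measures the interventions that the shield has postponed, and we show that its savings always cover this debt. The shield does not know $S^*$, but it knows that $S^*$ is small. By robustness, one decision is correct for all possible values of $S^*$.

\section{Long-term: Liveness Guarantees}
For a distribution $\pi$ on $\Sigma$, let $\ell(\pi)$ be the least mean cost of a distribution on $\Sigma\times B$ that has marginal $\pi$ and mean effect in $\live$.

\begin{theorem}\label{thm:limit}
Let $w_t\to\infty$ and $w_t=o(t)$. The shield of Theorem~\ref{thm:shield} satisfies limit fairness on every run. If the inputs are stationary and ergodic with marginal $\pi$, then almost surely $\cost_T/T\to\ell(\pi)$, and every run satisfying limit fairness has $\liminf\cost_T/T\ge\ell(\pi)$.
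\end{theorem}
For a coin of bias $p$ and target $\mu^*$, this recovers the cost $|p-\mu^*|$ of~\cite{energy}. The shield does not estimate $p$, and it still converges to $\mu^*$ if the bias changes arbitrarily.

\section{Shield Synthesis}
\subsection{Upper Bound}
\begin{theorem}\label{thm:upper}
Let $N=n\binom{|B|}2+d$. Every specification has a robust energy of radius
\[
R\le K_d\,N^{2^{d-1}}\ln^{d-1}(2eN),
\]
where $K_d$ depends only on $d$.
\end{theorem}

\paragraph{Proof intuition.}
Start with $\Gf=\F$. When the price crosses the zero set of a comparison $f$, the corresponding point $x$ moves by $\nabla f$. This would give robustness, except that the moves of several comparisons can almost cancel. If they do, two comparisons change sign in opposite directions, and so their difference changes sign too. We therefore add all pairwise differences, normalized to eliminate one direction, and repeat. Each round squares the size of the family and lowers the dimension by one. In dimension one no cancellation is possible.

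For fixed $d$, the zero sets of $\Gf$ cut the price space into polynomially many faces. One linear program per face determines which faces make up $\Theta_t$, and hence which pairs are admissible.

\subsection{Lower Bound}
The repeated squaring cannot be avoided by any shield.

\begin{theorem}\label{thm:lower}
Let $n\ge2^d$ and $\Lambda=\lfloor n/2^{d-1}\rfloor^{2^{d-1}}$. There is an enforceable specification with at most $n$ inputs, $d$ measures, binary decisions and unit costs that does not admit the factor $(\Lambda-1)/8$. For every positive multiple $w$ of $4$, every shield whose runs are all $\frac{\Lambda-1}8w$-fair has expected cost $\OPT_w+\Omega(T)$ on some inputs of arbitrarily large length $T$.
\end{theorem}

\begin{corollary}
For binary decisions and fixed $d$, the optimal factor over all enforceable specifications with $n$ inputs is $n^{2^{d-1}+o(1)}$.
\end{corollary}

\paragraph{Proof intuition.}
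Suppose that the cost of correcting one measure follows a random walk on $\Lambda$ levels. A clairvoyant gains from every move of the walk. A shield gains only from its drift, which vanishes except at the two ends. To keep up, the shield needs about $\Lambda$ times as much slack. The other $d-1$ measures oscillate on separate time scales, and force interventions to come in bundles of $2^{d-1}$ inputs. Each member of a bundle supplies one digit of its price, so few inputs generate many levels.

\section{Energy Shields for Group Fairness}
\paragraph{Demographic parity.}
Consider $k$ disjoint groups with known shares $r_g>0$, binary decisions and unit costs. Put $\rho=1/\min_g r_g$. Let $N_g(t)$ and $A_g(t)$ count the arrivals and approvals in group $g$. Let $\gap_t$ be the largest difference between the rates $A_g(t)/N_g(t)$ of two groups that have appeared. The proposals are arbitrary. We assume that the arrivals satisfy
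\begin{equation}\label{eq:lag}
|N_g(t)/r_g-t|\le\lambda_t\qquad\text{for all }g,t
\end{equation}
for a known nondecreasing $\lambda$. For independent arrivals, Hoeffding's inequality and a union bound give this with probability at least $1-\delta$, for $\lambda_t=\rho\sqrt{(t/2)\ln(4kt^2/\delta)}$.

Fix tolerances $\varepsilon_t\ge0$ with $t\varepsilon_t$ nondecreasing, and put $u_t=t\varepsilon_t+2\lambda_t+\rho$. Let $y_g=A_g/r_g$, and let $\med(y)$ be the least $\xi$ with $\sum_{g:y_g\le\xi}r_g\ge\frac12$. When a member of $g$ arrives at time $t$, the \emph{median shield} rejects if $y_g-\med(y)\ge u_t$ and approves if $y_g-\med(y)\le-u_t$. Otherwise it keeps the proposal.

\begin{theorem}\label{thm:parity}
Under~\eqref{eq:lag}, the median shield satisfies
\[
\gap_t\le2\varepsilon_t+(10\lambda_t+3\rho)/t\qquad\text{for all }t.
\]
For every $T$, it makes no more interventions up to time $T$ than any run with $\gap_t\le\varepsilon_t$ for all $t\le T$. For two groups, $2\varepsilon_t$ can be replaced by $\varepsilon_t$.
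\end{theorem}

\begin{theorem}\label{thm:paritylower}
For every $\alpha<2$ there are a periodic arrival sequence and an $\varepsilon>0$ with the following property. If a shield guarantees $\gap_t\le\alpha\varepsilon$ after some burn-in, then on some inputs of arbitrarily large length $T$ it makes, in expectation, $\Omega(T)$ more interventions than a run whose gap never exceeds $\varepsilon$.
\end{theorem}

\paragraph{Overlapping groups.}
Now consider the quotas of Example~\ref{ex:specs} for $m$ groups, with unit costs. An input is a set of at most $s$ groups together with a proposal.

\begin{theorem}\label{thm:overlap}
For $s=2$ there is a robust energy of radius $O(m^3)$. For each fixed $s$ there is one of radius $2^{O(m)}$. For $s=3$, quotas $\frac12$ and $m$ divisible by $4$, no factor below $(2^{m/4}-1)/(2m)$ is admitted.
\end{theorem}

\section{Discussion}
\paragraph{The benchmark.}
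The clairvoyant is evaluated on the inputs that actually occurred. If the population reacts to decisions, the guarantees of Theorem~\ref{thm:shield} still hold, but we do not compare with the inputs that another policy would have caused.

\paragraph{Limitations.}
The effect of a decision must be known when it is made. This excludes measures that depend on labels revealed later. The lower bounds concern shields whose fairness guarantee is sure. A factor $\log^{d-1}n$ separates Theorems~\ref{thm:upper} and~\ref{thm:lower}. The general factor is too large for practice beyond very small $d$, and Theorem~\ref{thm:lower} shows that any substantial improvement must use the structure of the specification.

\section{Conclusion}
For every enforceable specification over a finite alphabet, a constant factor in slack compensates for not knowing the future. The factor is bounded in terms of the size of the specification alone. Its worst-case exponent is $2^{d-1}$, and an energy shield with $d$ counters and a clock attains it. For demographic parity with stable shares, it is enough to double the tolerance, up to a vanishing term.

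\appendix
\section{Detailed Proofs}

\subsection{Short-term and Long-term Guarantees}
We use one standard fact~\cite[Theorem 23.10]{rockafellar}. If a polyhedral convex function is finite at $x$, then it has a subgradient at $x$. Its directional derivative in any direction $y$ equals the supremum of $\ip\theta y$ over its subgradients $\theta$ at $x$, which may be $+\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:shield}]
\emph{Admissible pairs.}
Suppose that $\Theta_t\ne\emptyset$. By robustness, every comparison is nonnegative on all of $\Theta_t$ or nonpositive on all of it. So the relation ``has no larger priced cost on all of $\Theta_t$'' is a total preorder on $B$. Let $z$ be a least element. Let $p_j$ be the upper end of the $j$th interval of $\live$ if $\theta_j\ge0$ on $\Theta_t$, and the lower end otherwise. Then $(z,p)$ is admissible.

\emph{The imbalance of a benchmark.}
Take a $w$-fair mixed run with effects $v_t^*$ and costs $c_t^*$. Put $S_0^*=0$ and $S_t^*=S_{t-1}^*+v_t^*-p_t^*$, where $p_t^*$ is the coordinatewise projection of $S_{t-1}^*+v_t^*$ onto $\live$.

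Suppose that $S^*_{t,j}>0$, and let $s<t$ be the last time with $S^*_{s,j}\le0$. For $s<i\le t$, the number $p^*_{i,j}$ is the upper end of the $j$th interval. Fairness on this window gives $S^*_{t,j}\le w_t$. By symmetry, $\|S_t^*\|_\infty\le w_t$. For a neutral run, $S_t^*=0$.

\emph{The invariant.}
Put $L_0=L_1$. We prove by induction on $t$, for all benchmarks at once, that the shield is defined up to time $t$ and that
\begin{equation}\label{eq:inv}
\cost_t+L_t\,\Phi\big((S_t-S_t^*)/L_t\big)\le\cost^*_t .
\end{equation}
This holds at $t=0$. Assume it at $t-1$. Since $\Phi$ is convex and $\Phi(0)=0$, the quantity $L\Phi(E/L)$ is nonincreasing in $L$. Hence $x=(S_{t-1}-S^*_{t-1})/L_t$ satisfies
\begin{equation}\label{eq:rescale}
\cost_{t-1}+L_t\Phi(x)\le\cost^*_{t-1}.
\end{equation}
For a neutral run this shows that $\Phi(S_{t-1}/L_t)<\infty$. So $\Theta_t\neq\emptyset$, and the shield can act.

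Let $y=\big((v_t-p_t)-(v_t^*-p_t^*)\big)/L_t$. For $s\in[0,1]$, the point $x+sy$ is within $(w_t+4)/L_t\le1$ of $S_{t-1}/L_t$. Every price $\theta$ at this point therefore lies in $\Theta_t$, and admissibility gives
\[
L_t\ip\theta y\le c_t^*-c_t .
\]
The function $s\mapsto L_t\Phi(x+sy)$ is finite and piecewise linear on a closed interval containing $0$. At each $s\in[0,1]$ in that interval, its right derivative is at most $c_t^*-c_t$. This bound is finite, so the interval cannot end before $1$. Thus $L_t\Phi(x+y)\le L_t\Phi(x)+c_t^*-c_t$. Together with~\eqref{eq:rescale}, this proves~\eqref{eq:inv}.

\emph{Conclusion.}
Since $\Phi\ge0$, the invariant gives the cost bound. For a neutral run it gives $\Phi(S_t/L_t)<\infty$, so $\|S_t\|_\infty\le5Rw_t$. Finally,
\[
\sum_{i=s+1}^tv_i=S_t-S_s+\sum_{i=s+1}^tp_i,
\]
and the last sum lies in $(t-s)\live$. Hence the run is $10Rw$-fair.
\end{proof}

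\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The distance from $\mu_t$ to $\live$ is at most $10Rw_t/t$, which tends to $0$.

In the ergodic case, the input frequencies converge to $\pi$ almost surely. For any run satisfying limit fairness, every limit point of the joint frequencies of $(a_t,z_t)$ is then feasible in the definition of $\ell(\pi)$. This proves the lower bound.

For the upper bound, fix $k$ and a time $t_0$ with $w_{t_0}\ge4k$. Follow a neutral run before $t_0$, and cut the remaining time into blocks of length $k$. On the block starting at $t$, use the rule that attains $\ell(\hat\pi_t)$, where $\hat\pi_t$ is the empirical distribution of $a_t,\dots,a_{t+k-1}$. Every full block has mean effect in $\live$, and a window cuts at most two blocks. So this mixed run is $w$-fair.

Apply Theorem~\ref{thm:shield} and average over $k$ consecutive choices of $t_0$. This gives $\cost_T\le O(1)+\sum_{t\le T}\ell(\hat\pi_t)$. By the ergodic theorem, $\limsup\cost_T/T\le\EE\,\ell(\hat\pi_1)$ almost surely. The function $\ell$ is polyhedral and finite on the simplex, hence continuous there. So $\EE\,\ell(\hat\pi_1)\to\ell(\pi)$ as $k\to\infty$.
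\end{proof}

\subsection{Synthesis of a Robust Energy}
Write $|\cdot|$ for the Euclidean norm, and put $\|\Gf\|=\sum_{g\in\Gf}|\nabla g|$. Families may contain repetitions.

Fix two prices $\theta^-,\theta^+$. An affine function $g$ \emph{rises} if $g(\theta^-)\le0\le g(\theta^+)$. It \emph{rises strictly} if both inequalities are strict, and it \emph{separates} if $g$ or $-g$ rises strictly. A sum of rising functions rises, and it rises strictly if one summand does. A \emph{jump} of $\Gf$ is a vector
\[
x=\sum_{g\in\Gf}t_g\nabla g
\]
such that every $t_gg$ rises, and $|t_g|\ge1$ whenever $g$ separates. Changing the signs of members of $\Gf$ does not change its jumps.

\begin{lemma}\label{lem:jump}
If $\theta^-$ and $\theta^+$ are prices at $x^-$ and $x^+$, then $x^+-x^-$ is a jump of $\Gf$.
\end{lemma}
\begin{proof}
If $\theta$ is a price at $x$, then $x$ maximizes $\ip\theta\cdot-\Phi$. So a vector $h$ attaining $\Phi(x)$ maximizes $\sum_gh_g\,g(\theta)$ over $[0,1]^{\Gf}$. Thus $h_g=1$ if $g(\theta)>0$, and $h_g=0$ if $g(\theta)<0$. Take such vectors $h^\pm$ for $x^\pm$, and put $t=h^+-h^-$. If $t_g>0$, then $h_g^+>0$ and $h_g^-<1$, so $g$ rises. If $t_g<0$, then $-g$ rises in the same way. If $g$ separates, then $|t_g|=1$.
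\end{proof}

\begin{lemma}\label{lem:pivot}
Let $\F$ be a family of at most $N$ nonconstant affine functions, with gradients in a subspace $U$ of dimension $k\ge2$. There is a unit vector $p\in U$ such that all $\gamma_f=|\ip{\nabla f}p|/|\nabla f|$ are positive and
\[
\sum_{f\in\F}|\nabla f|/\gamma_f\le2\sqrt k\,\ln(2eN)\,\|\F\| .
\]
\end{lemma}
\begin{proof}
Choose $p$ uniformly on the unit sphere of $U$. Then $\Pr[\gamma_f\le s]\le\sqrt k\,s$. Put $s_0=1/(2\sqrt kN)$. With probability at least $\frac12$, all $\gamma_f$ exceed $s_0$. Moreover,
\[
\EE\min\{1/\gamma_f,1/s_0\}\le\sqrt k+\int_{\sqrt k}^{1/s_0}\frac{\sqrt k}{y}\,dy=\sqrt k\,\ln(2eN).
\]
Conditioning on the event that all $\gamma_f$ exceed $s_0$ at most doubles this bound. Multiply by $|\nabla f|$ and sum over $f$.
\end{proof}

\begin{lemma}[Elimination]\label{lem:elim}
Let $\F$ be a family of at most $N$ nonconstant affine functions, with gradients in a subspace $U$ of dimension $k\ge1$. There is a family $\Gf$ with gradients in $U$ such that:
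\begin{enumerate}
\item $\Gf$ contains a nonzero multiple of every member of $\F$;
\item for all $\theta^\pm$, every jump $x$ of $\Gf$ and every separating $f\in\F$ satisfy $|x|\ge|\nabla f|$;
\item $\|\Gf\|\le K'_k\,N^{2^{k-1}-1}\ln^{k-1}(2eN)\,\|\F\|$, where $K'_k$ depends only on $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $k$. If $\F$ is empty, take $\Gf$ empty.

For $k=1$, take $\Gf=\F$. If $f$ separates, then $\theta^+-\theta^-$ is not orthogonal to the line $U$. So the gradients of all rising multiples of members of $\F$ lie on one ray of $U$, and $|x|\ge|t_f||\nabla f|\ge|\nabla f|$.

\emph{Construction.}
Let $k\ge2$, and take $p$ from Lemma~\ref{lem:pivot}. For $f\in\F$ put
\[
\hat f=f/\gamma_f,\qquad f^\circ=f/\ip{\nabla f}p .
\]
Then $|\ip{\nabla\hat f}p|=|\nabla f|$ and $\ip{\nabla f^\circ}p=1$. Form a family $\F'$ as follows. For each ordered pair $f,g\in\F$ with $f^\circ-g^\circ$ nonconstant, include a multiple of $f^\circ-g^\circ$ whose gradient has length $2|\nabla\hat f|$. This family has at most $N^2$ members, and their gradients lie in $U\cap p^\perp$. Let $\Gf'$ be the family that the induction hypothesis gives for $\F'$, and put
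\[
\Gf=\{\hat f:f\in\F\}\cup\Gf' .
\]
Property (1) is clear.

\emph{Size.}
Let $A=\sum_f|\nabla\hat f|$. Then $A\le2\sqrt k\ln(2eN)\|\F\|$ and $\|\F'\|\le2NA$. Hence
\[
\|\Gf\|\le A+K'_{k-1}\,N^{2^{k-1}-2}\,\big(2\ln(2eN)\big)^{k-2}\cdot2NA,
\]
which gives (3).

\emph{Jumps.}
Let $x$ be a jump of $\Gf$, and let $f\in\F$ separate. Suppose for a contradiction that $|x|<|\nabla f|$. Put
\[
s=\ip xp/\ip{\nabla\hat f}p,\qquad x'=x-s\nabla\hat f .
\]
Then $|s|<1$, $x'\perp p$ and $|x'|<2|\nabla\hat f|$. The coefficient of $\nabla\hat f$ in $x$ has absolute value at least $1$. After subtracting $s$, it is therefore nonzero and has the same sign. So we can write
\[
x'=\sum_{g\in\F}\tau_g\nabla g^\circ+x'',
\]
where every $\tau_gg^\circ$ rises, $\tau_ff^\circ$ rises strictly, and $x''$ is a jump of $\Gf'$. Taking the inner product with $p$ gives $\sum_g\tau_g=0$. With $Z=\sum_{\tau_g>0}\tau_g>0$, it follows that
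\[
\sum_g\tau_gg^\circ=\sum_{\tau_g>0>\tau_h}\frac{\tau_g|\tau_h|}{Z}\,(g^\circ-h^\circ).
\]
Every summand on the right rises. Constant summands do not contribute to the gradient. Every other summand is a multiple of a member of $\Gf'$, by (1), and we add it to the term of that member in $x''$. The resulting terms still rise. All rising multiples of a separating function have coefficients of the same sign, so the coefficients of separating members do not decrease in absolute value. Therefore $x'$ is a jump of $\Gf'$.

Since $\tau_f\ne0$, some $\tau_h$ has the opposite sign. Then $f^\circ-h^\circ$ separates. In particular it is nonconstant, so $\F'$ contains a multiple of it with gradient of length $2|\nabla\hat f|$. Property (2) for $\Gf'$ now gives $|x'|\ge2|\nabla\hat f|$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Scale each comparison so that its gradient has length $3\sqrt d$, and apply Lemma~\ref{lem:elim} with $U=\RR^d$. Suppose that a comparison has opposite signs at a price at $x$ and a price at $x'$. By Lemmas~\ref{lem:jump} and~\ref{lem:elim}, $|x-x'|\ge3\sqrt d$, so $\|x-x'\|_\infty\ge3$. Hence the energy of $\Gf$ is robust. The radius bound follows from $R\le\|\Gf\|$ and $\|\F\|\le3\sqrt dN$.
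\end{proof}

\subsection{Lower Bounds from Random Prices}
In the next lemma, costs may be rescaled by a positive constant. The phases may follow a fixed prefix on which the benchmark pays nothing.

\begin{lemma}\label{lem:price}
Let $\theta_1,\theta_2,\dots$ be a stationary Markov chain on a finite set of vectors. Let the input consist of $H$ phases, where phase $i$ is determined by $\theta_i$. Let $\D$ and $\D^*\ni0$ be compact, and suppose that for some constants $K,\eta$:
\begin{enumerate}
\item the shield's run has states $D_0,\dots,D_H\in\D$, where $D_i$ is determined by the end of phase $i$, and phase $i$ costs at least $K-\ip{\theta_i}{D_i-D_{i-1}}-\eta$;
\item for $D_0^*=0$ and any $D^*_1,\dots,D^*_H\in\D^*$, some benchmark run pays at most $K-\ip{\theta_i}{D^*_i-D^*_{i-1}}+\eta$ in each phase $i$.
\end{enumerate}
Let $\Gamma$ bound $|\ip{\theta_i}D|$ on $\D\cup\D^*$, and put
\[
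\gamma^*=\EE\max_{D\in\D^*}\ip{\theta_1-\theta_2}D,\qquad
\gamma=\EE\max_{D\in\D}\ip{\theta_1-\EE[\theta_2\mid\theta_1]}D .
\]
Then on some input, the shield's expected cost exceeds that of a benchmark run by at least $(H-1)(\gamma^*-\gamma)-2H\eta-4\Gamma$.
\end{lemma}
\begin{proof}
Summation by parts gives
\[
\sum_{i=1}^H\ip{\theta_i}{D_i-D_{i-1}}=\sum_{i=1}^{H-1}\ip{\theta_i-\theta_{i+1}}{D_i}+\ip{\theta_H}{D_H}-\ip{\theta_1}{D_0}.
\]
Given $\theta_i$, the state $D_i$ is independent of $\theta_{i+1}$. So each term of the sum on the right has expectation at most $\gamma$. The benchmark chooses $D_i^*$ to maximize the corresponding term, which then has expectation $\gamma^*$. This proves the bound on average over inputs, and hence for some input.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The specification.}
Let $b=\lfloor n/2^{d-1}\rfloor\ge2$. Let $M$ be a large even integer, chosen below. Number the sign vectors $\omega\in\{\pm1\}^{d-1}$ by $\iota(\omega)=0,\dots,2^{d-1}-1$. The inputs are the pairs $(\omega,i)$ with $0\le i<b$. Put
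\[
x(\omega,i)=\frac12+\frac{i\,b^{\iota(\omega)}}{2\Lambda}\in\Big[\frac12,1\Big],\qquad
u(\omega,i)=M^{-d}\big(x(\omega,i),\,M\omega_1,\,\dots,\,M^{d-1}\omega_{d-1}\big),
\]
with coordinates numbered $0,\dots,d-1$. Keeping the proposal ($\zeta=1$) has effect $u$ and is free. Flipping it ($\zeta=-1$) has effect $-u$ and costs $1$. The target is $\live=\{0\}$, which a fair coin enforces. Let $S$ be the running sum of effects, with coordinates $S^{(j)}$, and write $w=4r$.

\emph{Phases.}
A phase fixes a digit $i_\omega$ for each $\omega$. Put $x_\omega=x(\omega,i_\omega)$, let $\bar x$ be the mean of these numbers, and let $\theta=1/\bar x\in[1,2]$. The $\Lambda$ choices of digits give $\Lambda$ distinct values of $\theta$, which do not depend on $M$.

The phase lasts $4rM^d$ steps. The sign $\omega_j$ starts at $+1$ and changes every $rM^{d-j}$ steps. The current input is $(\omega,i_\omega)$. We cut the phase into $2M$ \emph{cycles} of $2rM^{d-1}$ steps. Since $M$ is even, all sign vectors occur equally often in a cycle.

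\emph{The cost of a phase.}
The function $\omega\mapsto1-\theta x_\omega$ has mean zero and absolute value at most $1$. Its martingale decomposition gives
\[
1=\theta x_\omega+\sum_{j=1}^{d-1}\alpha_j(\omega_1,\dots,\omega_{j-1})\,\omega_j,\qquad|\alpha_j|\le1 .
\]
Consider any run with $\|S\|_\infty\le\Lambda r$ throughout. Multiply the identity by $\zeta_t$ and sum over the phase. The first term on the right sums to $M^d\theta\,\Delta S^{(0)}$, where $\Delta$ denotes the change over the phase.

For the $j$th term, cut the phase into $4M^{j-1}$ blocks of $rM^{d-j+1}$ steps. On each block $\alpha_j$ is constant, and $\sum\zeta_t\omega_j$ equals $M^{d-j}$ times the change of $S^{(j)}$. So the $j$th term sums to at most $8\Lambda rM^{d-1}$ in absolute value. A step costs $(1-\zeta_t)/2$, and therefore
\begin{equation}\label{eq:phase}
\big|\,2M^{-d}\cdot(\text{cost of the phase})-(4r-\theta\,\Delta S^{(0)})\,\big|\le8d\Lambda r/M .
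\end{equation}

\emph{The shield and the benchmark.}
The shield keeps $\|S\|_\infty\le W:=(\Lambda-1)r/2$. Let $D_i$ be its value of $S^{(0)}$ after phase $i$. Put $\D=[-W,W]$ and $\D^*=\{-r,0,r\}$.

In phase $i$, the benchmark keeps $\zeta$ constant on each cycle, with the sign that moves $S^{(0)}$ toward $D_i^*$ (either sign if they are equal). During a cycle, each $S^{(j)}$ with $j\ge1$ stays in $[-r,r]$ and returns to $0$. The coordinate $S^{(0)}$ moves monotonically by an amount in $[r/M,2r/M]$. There are $2M$ cycles, so by induction every phase ends with $|S^{(0)}-D_i^*|\le2r/M$. Throughout, $\|S\|_\infty\le2r$, so this run is $w$-fair. By~\eqref{eq:phase}, Lemma~\ref{lem:price} applies to the rescaled costs, with $K=4r$ and $\eta=(8d\Lambda+8)r/M$.

\emph{The chain.}
Sort the $\Lambda$ values of $\theta$, and let $\kappa$ be half the smallest gap between them. The chain moves to an adjacent value at distance $\delta$ with probability $\kappa/\delta$, and otherwise stays. It is symmetric, so the uniform distribution is stationary. Its drift is zero at interior values and has absolute value $\kappa$ at the two ends. Hence
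\[
\gamma^*=r\cdot\frac{2\kappa(\Lambda-1)}{\Lambda},\qquad\gamma=W\cdot\frac{2\kappa}\Lambda=\frac{\gamma^*}2 .
\]
Thus $\gamma^*-\gamma\ge\kappa r/2$. Choose $M$, independently of $r$, so that $2\eta\le\kappa r/4$. The excess in Lemma~\ref{lem:price} then grows linearly in $H$, and hence in $T$.
\end{proof}

\subsection{Group Fairness}
Write $\osc(y)=\max_gy_g-\min_gy_g$. The map $\med$ is monotone in every coordinate and commutes with adding a constant.

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
By~\eqref{eq:lag}, every run satisfies $|y_g-tA_g/N_g|\le\lambda_t$ whenever $N_g>0$. If some group has not appeared, then $t\le\lambda_t$ and every $y_g$ lies in $[0,2\lambda_t]$. In both cases, a benchmark run has $\osc(y^*)\le t\varepsilon_t+2\lambda_t=u_t-\rho$ at all times up to $t$.

\emph{Cost.}
Let $E=y-y^*$, and use the energy $\Phi(E)=\min_\xi\sum_gr_g|E_g-\xi|$. The minimum is attained at $\xi=\med(E)$. We show that $\cost+\Phi(E)-\cost^*$ never increases. Since it starts at $0$ and $\Phi\ge0$, this proves the cost bound.

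If the two runs make the same decision, the quantity is unchanged. Otherwise exactly one of them intervenes, and $E_g$ changes by $1/r_g$. If the benchmark intervenes, it pays $1$ and $\Phi$ grows by at most $1$. If the shield overrides an approval, then before the step
\[
E_g-\med(E)\ge y_g-\med(y)-\osc(y^*)\ge\rho .
\]
Lowering $E_g$ by $1/r_g\le\rho$ thus lowers $\Phi$ by at least $1$. The case of an overridden rejection is symmetric.

\emph{Fairness.}
The median never decreases, and $y_g$ increases only when $y_g-\med(y)<u_t$. Hence $y_g-\med(y)\le u_t+\rho$ at time $t$.

Let $s\le t$ be the last time a member of $g$ was rejected, or $s=0$ if there is none. At time $s$ we have $y_g-\med(y)\ge-u_t$. By~\eqref{eq:lag}, $y_g$ has since grown by at least $t-s-2\lambda_t$. Every coordinate, and thus the median, has grown by at most $t-s+2\lambda_t$. So $y_g-\med(y)\ge-u_t-4\lambda_t$ at time $t$. Consequently,
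\[
t\cdot\gap_t\le\osc(y)+2\lambda_t\le2u_t+\rho+6\lambda_t=2t\varepsilon_t+10\lambda_t+3\rho .
\]
With two groups, the median is one of the two coordinates. Then $\osc(y)\le u_t+\rho+4\lambda_t$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paritylower}]
We may assume $\alpha\ge1$. Choose $\delta>0$ and an even $k$ with $\alpha(1+k^{-1/2})\le2-2\delta$. Then choose $H$ with $(H-1)\delta\ge8k+1$, and $\varepsilon\in(0,1)$ with $(2-2\delta)(1+4H\varepsilon)<2-\delta$.

\emph{The input.}
There are groups $0,\dots,k$. A \emph{round} contains $k$ members of group $0$ and one member of every other group. For a large integer $w$, the input begins with $R_0=\lceil(w+3)/\varepsilon\rceil$ rounds in which every proposal is a rejection. We take $w$ so large that these rounds cover the burn-in. Then come $H$ phases of $4w$ rounds.

A phase is given by $\theta\in\{\pm1\}^k$. The proposal for group $g\ge1$ is an approval exactly when $\theta_g=1$. In each round, half of the proposals for group $0$ are approvals. Initially $\theta$ is uniform, and between phases one uniformly random coordinate changes sign.

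\emph{Costs.}
Let $D_g=A_g-A_0/k$ for $g\ge1$, and let $\bar\theta\in[-1,1]$ be the mean of the $\theta_g$. A round with decisions $z_g$ and with $Z$ approvals in group $0$ costs at least
\[
\sum_{g\ge1}\Big(\frac12-\theta_g\Big(z_g-\frac12\Big)\Big)+\bar\theta\Big(Z-\frac k2\Big)=\frac k2-\ip\theta{\Delta D}.
\]
Equality holds if no decision in group $0$ is changed. After $R$ rounds, the gap equals $\osc(0,D)/R$.

\emph{The shield.}
Its states lie in $\D=\{D:\osc(0,D)\le W\}$, where $W=\alpha\varepsilon(R_0+4wH)$. On this set, $\ip\theta D\le Wk(1+|\bar\theta|)/2$. The drift of the chain is $-2\theta/k$, and $\EE|\bar\theta|\le k^{-1/2}$. So for large $w$,
\[
\gamma\le W(1+k^{-1/2})\le(2-\delta)w .
\]

\emph{The benchmark.}
Let $\D^*=\{0,\pm we_1,\dots,\pm we_k\}$, so that $\gamma^*=2w$. The benchmark keeps the prefix and all proposals for group $0$. To move between two points of $\D^*$, it approves $2w+\Delta D_g\in[0,4w]$ members of group $g$. It spaces them so that, after each round, $D_g$ is within $\frac12$ of the linear interpolation. Then $\osc(0,D)\le w+1$ after each round. Within a round, every rate moves by at most $1/R_0$. So the gap never exceeds $(w+3)/R_0\le\varepsilon$.

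Lemma~\ref{lem:price}, with $\eta=0$ and $\Gamma=2kw$, gives an excess of at least $(H-1)\delta w-8kw\ge w$. The input has length $\Theta(w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
\emph{Upper bounds.}
There are $O(m^s)$ comparisons. Up to sign, each gradient is a $0/1$ vector with at most $s$ ones, and all unit vectors occur. Let $\beta$ bound the absolute values of the entries of $Q^{-1}$, over all invertible $m\times m$ matrices $Q$ with such columns. Cramer's rule and Hadamard's inequality allow $\beta=s^{m/2}$.

For $s=2$ we may take $\beta=1$. Indeed, view the columns of $Q$ as edges and half-edges on $m$ vertices. By invertibility, each component is either a tree with one half-edge, or has no half-edge and exactly one cycle, which is odd. The solution of $Q\tau=e_i$ has entries $\pm1$ on the path from $i$ to the half-edge or cycle, entries $\pm1$ on the half-edge or $\pm\frac12$ on the cycle, and zeros elsewhere.

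Take $\Gf=\{3\beta mf:f\in\F\}$, which has radius $O(\beta m^{s+1})$. Let $x$ be a jump of $\Gf$, and suppose that some comparison separates. Then
\[
x/(3\beta m)=\sum_i\tau_i\nabla f_i,\qquad\tau\ge0,
\]
where the $f_i$ are signed comparisons that rise, $f_1$ rises strictly, and $\tau_1\ge1$. Write $\tau$ as a convex combination of basic solutions of this system, plus a vector $\tau^0\ge0$ with $\sum_i\tau_i^0\nabla f_i=0$. The function $\sum_i\tau^0_if_i$ is constant, so it cannot rise strictly. Hence $\tau_1^0=0$. Every basic solution has entries at most $\beta\|x\|_1/(3\beta m)\le\|x\|_\infty/3$. So $\|x\|_\infty\ge3$, and the energy is robust by Lemma~\ref{lem:jump}.

\emph{Lower bound.}
Let $m=4k$, and place two groups on each level $i=1,\dots,2k$. For each group there is one type of individual, who belongs to that group and to both groups of the previous level, if there is one. The membership matrix is triangular and invertible, and each group contains at most three types. A round presents each type once. Let $D$ be twice the running sum of effects.

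For $x\in\{0,\dots,2^k-1\}$ put
\[
q_i(x)=2\lfloor x2^{i-k}\rfloor-2^i+1 .
\]
Then $q_0=0$ and $q_i-2q_{i-1}\in\{\pm1\}$. Let $\theta(x)$ assign the price $(-1)^iq_i(x)$ to both groups of level $i$. For each type, the prices of its groups sum to $\pm1$. In a phase with price $\theta(x)$, the proposal is an approval exactly when this sum is $+1$. Twice the cost of any decision then equals $1-\ip\theta{\Delta D}$.

Let $w\ge6$ and $\D^*=\{0,\pm w/2\}^m$. Since the membership matrix is invertible, a mixed run can interpolate linearly between any two points of $\D^*$, if a phase has enough rounds. It keeps $\|D\|_\infty\le w/2+3\le w$, so it is $w$-fair. A $Cw$-fair shield stays in $\D=[-2Cw,2Cw]^m$.

Let $x$ start uniform and move by $\pm1$ with equal probability, staying in place if it would leave its range. For $i<k$, a step changes $q_i$ by at most $2$. For $i\ge k$, the function $q_i$ is affine with slope at most $2^{k+1}$, and the mean absolute drift of $x$ is $2^{-k}$. So each coordinate of $\theta$ has mean absolute drift at most $2$, and $\gamma\le4mCw$.

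The two coordinates of level $2k$ change by $2^{k+1}$ with probability $1-2^{-k}$. Hence $\gamma^*\ge2w(2^k-1)$. If $C<(2^k-1)/(2m)$, then $\gamma^*>\gamma$, and Lemma~\ref{lem:price} with $\eta=0$ gives a linear excess.
\end{proof}

\end{document}
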